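# AN ASYMPTOTIC (2+ε)-APPROXIMATION ALGORITHM FOR PACKET ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Teo gave a constant-factor approximation algorithm, with constant-sized queues, for off-line *store-and-forward packet routing on arbitrary networks*. For every fixed $\varepsilon>0$, we show how to route in $(2+\varepsilon)OPT+c_\varepsilon$ steps if queues are unrestricted, and in $(\sqrt6+\varepsilon)OPT+c_\varepsilon$ steps with at most $c_\varepsilon$ packets in each edge queue. In both bounds, $OPT$ is the optimum with unrestricted queues, and $c_\varepsilon$ depends only on $\varepsilon$. The algorithms are randomized and run in expected polynomial time. They round a time-expanded linear program by letting the packets follow the customers of a sequence of closed queueing networks.

**Key words.** packet routing, approximation algorithms, linear programming, flows over time, product-form networks, Lovász local lemma

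## 1. Introduction.

Approximation algorithms for packet routing usually reduce an instance to two numbers: the *congestion* $C$, which is the largest number of paths through an edge, and the *dilation* $D$, which is the largest path length. These determine the optimal routing time up to a constant factor, but they do not record *when* an edge is needed. In this work we keep that information throughout the rounding, and obtain much smaller asymptotic approximation ratios.

### 1.1. Packet routing.

DEFINITION 1.1 (store-and-forward packet routing). *An instance consists of a directed or undirected $N$-node graph $G$ and $K$ packets. Packet $k$ starts at a node $s_k$ and has a destination $t_k$ reachable from $s_k$. In one step a packet may wait or cross an edge, and each edge carries at most one packet. We must choose paths and a schedule that minimize the routing time, the number of steps until all packets are delivered. The minimum is denoted by $OPT$.*

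Between two crossings a packet waits in the queue of the edge it has just crossed. As in [13], packets that have not started or have been delivered are not counted in these queues. The definition of $OPT$ places no limit on queue sizes.

Leighton, Maggs, and Rao [13] proved that given edge-simple paths can be scheduled in $O(C+D)$ steps with constant-sized queues. Leighton, Maggs, and Richa [14] made this algorithmic. Srinivasan and Teo [21, Theorem 2.1] showed how to select paths with $C+D=O(OPT)$, thereby obtaining a constant-factor approximation with constant-sized queues. They asked for the best possible constant. The problem is APX-hard even on trees [17].

Later work has reduced the constant in the scheduling theorem. Scheideler [20] obtained $39(C+D)$, Peis and Wiese [18] about $24(C+D)$, and Harris and Srinivasan [8] $6.73(C+D)$. A bound $\alpha(C+D)$, combined with $C,D\le OPT$, gives the ratio $2\alpha$. For [8] this is $13.46$, even if path selection loses nothing. Moreover, Rothvoß [19] showed that $\alpha\ge1.00001$ is necessary, so this argument cannot give ratios arbitrarily close to 2.

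We obtain the following, up to an additive constant that depends only on $\varepsilon$:

- the ratio $2+\varepsilon$, with no bound on the queues;
- the ratio $\sqrt6+\varepsilon$, where $\sqrt6<2.45$, with constant-sized queues.

Since $OPT\ge1$ in nontrivial instances, the second result implies the theorem of [21]. The additive constant is very large, so we claim no numerical improvement when $OPT$ is small. The threshold beyond which it becomes negligible does not depend on $N$ or $K$.

### 1.2. Closed queueing networks.

Our relaxation is the time-expanded network of Ford and Fulkerson [6], which has been used for packets in, e.g., [9]. The rounding is motivated by product-form queueing networks [11]. Under preemptive last-in-first-out service at load $\rho$, a customer spends mean time $1/(1-\rho)$ at each station. Discrete-time product-form networks are studied in [3]. El Gamal et al. [4] emulated last-in-first-out networks to bound the mean delay of unit-sized packets in stationary random traffic. If a fractional schedule is slowed down by a factor of 2, its load becomes $1/2$ and each hop is allowed two steps, which is what the formula requires.

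Three difficulties separate this observation from a routing algorithm. First, our traffic is not stationary, and each route may be used only once. We therefore use a sequence of closed networks, coupled through shared random labels. Second, a bound on the mean delay is not enough. We prove concentration by adding rare backward jumps and counting them in both directions of time. This is in the spirit of the forward–backward martingales of Lyons and Zheng [15], and it also uses a moment argument in the style of Chatterjee [2]. Third, an unlucky packet depends on too many others for a direct use of the local lemma. We let packets fail and retry, and keep the frequently failing ones sparse enough to be protected.

Section 2 reduces the problem to scheduling a block of constant length and shows how to bound the queues. Section 3 schedules a block.

## 2. Approximating the routing time.

THEOREM 2.1. *For every fixed $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, for every packet routing instance, a randomized algorithm finds each of the following in expected polynomial time:*

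(a) *paths and a schedule with routing time at most $(2+\varepsilon)OPT+c_\varepsilon$;*

(b) *paths and a schedule with routing time at most $(\sqrt6+\varepsilon)OPT+c_\varepsilon$ and at most $c_\varepsilon$ packets in each edge queue.*

It suffices to prove this with $O(\varepsilon)$ in place of $\varepsilon$, assuming that $1/\varepsilon$ is a large integer. The constant in "$O(\varepsilon)$" is always absolute. Other constants may depend on $\varepsilon$, but never on the instance.

DEFINITION 2.2. *A* trajectory *is an edge-simple path together with a nonnegative time for each of its* hops *(edge crossings). The time of each hop must exceed that of the previous hop by at least $1$; these differences are the* gaps. *A* timetable *has one trajectory per packet. It has* length $T$ *if all times are less than $T$. A set of hops has* density $\lambda$ at scale $W$ *if, on each edge, at most $\lambda W$ of them have times in any interval $[x,x+W)$.*

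A timetable may have fractional times and collisions. Its density is that of the set of all its hops. The following result is proved in section 3.

THEOREM 2.3. *There are integer constants $w$ and $B$, with $w$ dividing $B$, such that the following holds for all $\lambda\in[0,1]$. Given a timetable of length $B$ and density $\lambda+\varepsilon$ at scale $w$, we can schedule its paths in $(1+\lambda+O(\varepsilon))B$ steps, in expected polynomial time. The constant $w$ can be taken arbitrarily large.*

### 2.1. A time-expanded relaxation.

For an integer $T$, form the network with nodes $(v,t)$, $0\le t\le T$. It has a waiting arc from $(v,t)$ to $(v,t+1)$. It also has an arc from $(u,t)$ to $(v,t+1)$ for each edge $f$ that can be crossed from $u$ to $v$. Let $x^k_{f,t}$ be the flow of packet $k$ on the arcs that represent $f$ at step $t$. The program (TIME-$T$) asks for a unit flow from $(s_k,0)$ to $(t_k,T)$ for each $k$, subject to

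$$\sum_k x^k_{f,t}\le1\qquad\forall f,t. \tag{2.1}$$

Let $T^*$ be the least feasible $T$. Then $T^*\le OPT\le NK$, so $T^*$ can be found in polynomial time. We solve the program for $T=\max\{T^*,T_0\}$, where $T_0$ is a large constant. This is the source of the additive term in Theorem 2.1.

Flow decomposition gives each packet an explicit distribution on trajectories with integer times in $[0,T)$. If a flow path returns to a node of $G$, we replace the loop by waiting, so all paths are simple. The expected number of hops on each edge at each time is at most 1.

### 2.2. Smoothing a timetable.

We use two known results.

THEOREM 2.4 (see [10]; also [21, Theorem 2.2]). *Suppose that in each column of a rational matrix $A$ the positive entries sum to at most $t$ and the negative entries sum to at least $-t$, where $t>0$. In polynomial time, the coordinates of any rational vector $y$ can be rounded up or down to give an integral $\bar y$ with $(A\bar y)_i<(Ay)_i+t$ for all $i$.*

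THEOREM 2.5 (see [1, Theorem 1]). *Consider finitely many finite-valued random variables, not necessarily independent, for which every assignment has positive probability. Let each event $E_i$ be determined by a set $V_i$ of variables, and have probability at most $p_i$ given any values of the variables outside $V_i$. Suppose that there are numbers $\psi_i>0$ with*

$$p_i\exp\Big(\sum_{j:V_j\cap V_i\ne\emptyset}\psi_j\Big)\le\psi_i/2\qquad\forall i. \tag{2.2}$$

*Starting from any assignment $\omega$, repeatedly take the first event $E_i$ that holds and resample $V_i$ conditionally on the other variables. After an expected $O(1+\log(1/\Pr[\omega])+\sum_i\psi_i)$ resamplings, no event holds.*

This is the special case of [1] in which the "charge" of $E_i$ is its largest conditional probability. For independent variables the procedure is that of Moser and Tardos [16]. In that case (2.2) can be satisfied if, for some $\Delta$, each event shares variables with at most $\Delta$ events and has probability at most $1/(6\Delta)$.

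The next lemma is a version of the iterated random delays of [13]. As in [13, 19], delays are spread along the path.

LEMMA 2.6. *There is a constant $w_0$ such that the following holds for all integers $W\ge W_*\ge w_0$. Suppose we are given a timetable and at most $6/\varepsilon$ sets $H_i$ of hops, with densities $\lambda_i\in[\varepsilon,3]$ at scale $W$. In expected polynomial time we can find $\alpha\in[1,1+\varepsilon]$ and new times such that*

(i) *each time $t$ is replaced by a time in $[\alpha t,\alpha t+4W^2]$;*

(ii) *each gap is multiplied by a factor in $[1,2]$;*

(iii) *each $H_i$ has density $\lambda_i$ at scale $W_*$.*

*Proof.* Suppose $W>W_*$. We show how to pass to scale $W'=\max\{W_*,\lceil\sqrt W\rceil\}$. Put $\kappa=1/\lfloor W'^{1/4}\rfloor$.

For each packet choose independent uniform integers $\zeta_0,\zeta_1,\ldots$ in $[0,2W^2)$. For $t=(j+x)W^3$, with $j$ an integer and $0\le x<1$, let $g(t)$ be the distance from

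$$\zeta_j+x\big((\zeta_{j+1}-\zeta_j)\bmod 2W^2\big)$$

to the nearest multiple of $2W^2$. Then $0\le g\le W^2$, and $g$ is $(2/W)$-Lipschitz. The variable $\zeta_j$ is independent of the difference modulo $2W^2$. Hence $g(t)$ lies in any given interval of length $\ell$ with probability at most $(\ell+1)/W^2$. Replace each time $t$ of the packet by $(1+\kappa)t+g(t)$. Gaps are multiplied by factors in $[1,1+2\kappa]$.

Fix $i$, an edge, and an interval $[x,x+W'+1)$ with $x$ an integer. At most $\lambda_i(W^2/(1+\kappa)+3W)$ hops of $H_i$ on this edge can land in the interval. They belong to different packets, and each lands there with probability at most $(W'+2)/W^2$. The expected number that do so is at most $(1-\kappa/2)\lambda_iW'$. By the Chernoff bound, the number exceeds $\lambda_iW'$ with probability $\exp(-\Omega(\kappa^2W'))\le\exp(-\Omega(W^{1/4}))$.

Each such event involves $O(W^2)$ variables. Each variable affects $O(W^3)$ hops, and each hop is relevant to $O(W^2)$ events. So Theorem 2.5 avoids all the events, which gives the required densities at scale $W'$.

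Repeat until the scale is $W_*$. The values of $\kappa$ sum to $O(W_*^{-1/4})$, and the ranges of the delays sum to at most $2W^2$. The claims follow with $\alpha=\prod(1+\kappa)$. ∎

### 2.3. Path selection and scheduling.

Fix $w\ge w_0$ and $B$ as in Theorem 2.3. Call a hop *isolated* if all other hops of its trajectory are at least $B$ away in time, and *ordinary* otherwise. Isolated hops can use the slots that ordinary hops leave empty.

PROPOSITION 2.7. *Let $1\le a\le2$, and let $\lambda:[0,a]\to[0,1]$ and $\mu:[0,a]\to[0,2]$ be fixed $3$-Lipschitz functions. Let $T\ge T_0$. Suppose each packet has an explicit distribution on trajectories with integer times in $[0,aT)$. Suppose that, on each edge at each time $t$, the expected number of ordinary hops is at most $\lambda(t/T)+\varepsilon/2$, and the expected number of all hops is at most $\mu(t/T)+\varepsilon/2$. Then in expected polynomial time we can select paths from these distributions and schedule them in*

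$$T\Big(\int_0^a\max\{1+\lambda(x),\mu(x)\}\,dx+O(\varepsilon)\Big) \tag{2.3}$$

*steps. If all gaps are at most $2B$, then all queues have size at most $15B$.*

*Proof.* We first bound the dependencies and then apply the local lemma; compare [12]. Take one variable for each trajectory, equal to $T^2$ times its probability. For each edge and time, take one row counting ordinary hops and one counting all hops. For each packet, take a row with entry $-4T$ on each of its trajectories. Theorem 2.4 applies with $t=4T$. It gives each packet more than $T^2-1$ trajectories, counted with multiplicity, and we keep exactly $T^2$. If each packet chooses uniformly from its list, the expectations in the hypothesis grow by at most $4/T$. In particular, each edge is used at each time by $O(T^2)$ listed trajectories.

For integers $0\le j<a/\varepsilon$, let $I_j=[j\varepsilon T,(j+2)\varepsilon T)$. Let $\lambda_j$ and $\mu_j$ be the suprema of $\lambda(t/T)$ and $\mu(t/T)$ over $t\in I_j\cap[0,aT]$. Let $H_j$ be the set of chosen ordinary hops with times in $I_j$, and $H'_j$ the set of all chosen hops with times in $I_j$. We require these sets to have densities $\lambda_j+\varepsilon$ and $\mu_j+\varepsilon$ at scale $W=\lfloor T^{1/4}\rfloor$. A violation on a given edge in $W$ given consecutive steps has probability $\exp(-\Omega(W))$, and shares variables with $T^{O(1)}$ other violations. Theorem 2.5 therefore finds suitable choices.

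Apply Lemma 2.6 to reach scale $w$, keeping the designations "ordinary" and "isolated." Cut the new timetable into blocks $[iB,(i+1)B)$, which we schedule one after another. The old times of the hops in a block span at most $B+4W^2\le\varepsilon T$, so they lie in a single $I_j$. Gaps have not shrunk, so an isolated hop is the only hop of its packet in its block.

Schedule the ordinary hops of the block by Theorem 2.3. If necessary, lengthen this schedule to $\lceil(\mu_j+\varepsilon)B\rceil$ steps. Each edge now has at least as many slots as hops, and we put the isolated hops in arbitrary free slots. The block takes $(\max\{1+\lambda_j,\mu_j\}+O(\varepsilon))B\le3B$ steps. Since $\lambda$ and $\mu$ are Lipschitz and $\alpha\le1+\varepsilon$, summing over the blocks gives (2.3).

If the original gaps are at most $2B$, the new gaps are at most $4B$. Two consecutive hops of a packet then lie within five consecutive blocks. Every packet in the queue of an edge has thus crossed that edge in the last $15B$ steps. ∎

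*Proof of Theorem 2.1(a).* Apply Proposition 2.7 to the distributions of section 2.1, with $a=1$ and $\lambda=\mu=1$. ∎

### 2.4. Bounding the queues.

For fractional flows over time, forbidding intermediate storage costs at most a factor of 2 [5], and this is tight [7]. We lose less, because we need only shorten the long waits, and the hops that move far in the process become isolated.

*Proof of Theorem 2.1(b).* Given a trajectory with times $\tau_1,\ldots,\tau_n$, define its *early* and *late* versions by

$$\tau^-_1=\tau_1,\quad\tau^-_{i+1}=\min\{\tau_{i+1},\tau^-_i+2B\};\qquad \tau^+_n=\tau_n,\quad\tau^+_{i-1}=\max\{\tau_{i-1},\tau^+_i-2B\}.$$

Both have times in $[0,T)$ and gaps in $[1,2B]$, and $\tau^-_i\le\tau_i\le\tau^+_i$. If $\tau_i-\tau_i^-\ge B$, then in the early version the gap before hop $i$ is $2B$, and any gap after it is at least $B$. So that hop is isolated. The same holds for the late version by symmetry.

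Let $S=\lceil T/\sqrt6\rceil$. Each packet draws a trajectory as in section 2.1 and takes its early or late version with probability $1/2$ each. It then adds one independent uniform integer from $[0,S)$ to all its times.

Fix an edge and a time $t$, and let $m$ be the number of integers in $(t-S,t]\cap[0,T)$. A hop with original time $u$ lands at $t$ with probability at most $1/S$. It can land there as an ordinary hop only if $t-S-B<u<t+B$. By (2.1), the expected number of ordinary hops is at most $(m+2B)/S$.

If $u\le t-S$, the early version cannot land at $t$. If $u>t$, the late version cannot. The expected number of all hops is therefore at most $(m+(T-m)/2)/S$.

For large $T_0$, Proposition 2.7 applies with

$$a=1+\tfrac1{\sqrt6},\qquad\lambda(x)=\min\{\sqrt6\,x,\ 1,\ \sqrt6\,(a-x)\},\qquad\mu=\tfrac12(\lambda+\sqrt6).$$

We have $\int_0^a(1+\lambda)=2+1/\sqrt6$. Also $\mu-(1+\lambda)=c-\lambda/2$, where $c=\sqrt6/2-1$. The positive part of this difference has integral $c^2/\sqrt6$ at each end of $[0,a]$. The integral in (2.3) is thus $2+(1+2c^2)/\sqrt6=\sqrt6$. ∎

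### 2.5. Extensions.

If a packet has a prescribed edge-simple path, we can use the time expansion of that path in (TIME-$T$). The rest of the proof treats a path only as a sequence of distinct edges. This gives the following.

COROLLARY 2.8. *Theorem 2.1 also holds for prescribed edge-simple paths, with $OPT$ the optimum for those paths. Part* (a) *holds for the makespan of job shops with unit operations in which each job visits each machine at most once.*

## 3. Scheduling a block.

We now prove Theorem 2.3. Let $\theta$ be a large fourth power divisible by $2/\varepsilon$, and put

$$L=3\theta/\varepsilon,\qquad\gamma=\varepsilon/24,\qquad b=\theta^{1/4},\qquad\nu=\theta^{-1/2}.$$

Let $d$ be an integer with $\varepsilon L\le d\le(1-\varepsilon)L$, and let $\rho=d/(L+d)<1/2$. Estimates in this section are for $\theta\to\infty$ and are uniform in $d$. In statements about the cost of the algorithm, $\theta$ is a constant.

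### 3.1. A product-form distribution.

A *token system* has finitely many *stations* and *tokens*. Each token has a *route*, a cyclic sequence of distinct stations with positions numbered from 1. Two tokens are adjacent if their routes meet, and distances between tokens refer to this graph. A token is *regular* if its route has $L$ stations, each lying on exactly $d$ routes.

A *placement* puts each token at a station of its route. Let $n_e$ be the number of tokens at station $e$. Let $\pi$ be the distribution that gives each placement probability proportional to $\prod_e n_e!$. It has two useful properties.

P1. Given the other tokens, token $q$ is at station $e$ of its route with probability proportional to $1+n^q_e$, where $n_e^q$ counts the other tokens at $e$.

P2. Condition on the positions of some tokens, $c_e$ of which are at $e$. Delete these tokens, and replace each station $e$ by $c_e+1$ consecutive stations on every route through it. The conditional law of the remaining tokens is obtained from the distribution $\pi$ of the new system by merging those stations again. This holds because the placements of $n$ tokens on $c+1$ stations have total weight $(n+c)!/c!$.

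A regular token with route $e_1,\ldots,e_L$ is *balanced* in a placement if

$$\Big|\sum_{j\le i}(1+n_{e_j})-\frac i{1-\rho}\Big|\le\gamma\theta\qquad\forall i\le L. \tag{3.1}$$

Let $\beta=\gamma\theta/L$, which is a constant, and fix a constant integer $h$ with $(1-\varepsilon)^h<\beta/200$. A token is *deep* if all tokens within distance $h$ of it are regular. A set of tokens is *scattered* if they are deep and their pairwise distances exceed $h+3$.

LEMMA 3.1. *If $Q$ is scattered, then the probability under $\pi$ that no token of $Q$ is balanced is at most $\exp(-|Q|\sqrt L)$.*

*Proof.* First consider one deep token $p$. Let $U$ be a set of $m\ge\beta L/8$ stations on its route, and let $X$ be the number of tokens in $U$. Define

$$\Delta=\frac X{m+X}-\rho.$$

For a regular token $q$, let $X_q$ and $\Delta_q$ be these quantities for its whole route. Let $\Delta^*$ be the largest $|\Delta_q|$ among the at most $dL$ tokens within distance 1 of $p$.

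For a token $q$ whose route meets $U$, let $X^q$ count the other tokens in $U$. Let $v_q$ be the sum of $1+n^q_e$ over the stations of $U$ on its route. The same sum over the whole route is $S_q=L+X_q-1\ge L$. By P1, for any function $g$,

$$\mathbf E\Big[\frac{Xg(X)}{m+X}\Big]=\mathbf E\sum_q a_q\,g(X^q+1),\qquad a_q=\frac{v_q}{d(m+X^q+1)}\cdot\frac d{S_q}. \tag{3.2}$$

Since $\sum_qv_q=d(m+X)-X$, the first factors of the $a_q$ sum to a number between $1-O(1/L)$ and 1. The second factor is at most 1 and equals $\rho-(d/L)\Delta_q+O(1/L)$. Hence

$$\Big|\sum_qa_q-\rho\Big|\le(1-\varepsilon)\Delta^*+O(1/L).$$

Take $k=\lceil\sqrt L\rceil$ and $g(X)=\Delta^{2k-1}$. We have $X^q+1\in\{X,X+1\}$, and a unit change in $X$ changes $\Delta$ by at most $1/m$. Subtracting $\rho\,\mathbf Eg(X)$ from (3.2) gives

$$\mathbf E\Delta^{2k}\le\mathbf E\big[\big((1-\varepsilon)\Delta^*+O(1/L)\big)|\Delta|^{2k-1}\big]+\frac{2k}m\,\mathbf E\,(|\Delta|+1/m)^{2k-2}.$$

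Write $\|Y\|=(\mathbf E|Y|^{2k})^{1/2k}$. If $\|\Delta\|\ge L^{-1/4}$, then $(\|\Delta\|+1/m)^{2k-2}=O(\|\Delta\|^{2k-2})$. By Hölder's and Minkowski's inequalities, in all cases

$$\|\Delta\|\le(1-\varepsilon)\|\Delta^*\|+O(L^{-1/4})\le(1-\varepsilon)\max_q\|\Delta_q\|+o(1).$$

The last step uses $(dL)^{1/2k}=1+o(1)$. The same inequality applies to the routes of the neighbors of $p$, and so on. After $h$ applications we get $\|\Delta\|\le(1-\varepsilon)^h+o(1)\le\beta/100$.

Thus $|\Delta|\le\beta/20$ except with probability $5^{-2k}$. When this bound holds, $m+X=m/(1-\rho-\Delta)$ is within $\beta L/4$ of $m/(1-\rho)$. Apply this to all prefixes of length at least $m_0=\lceil\beta L/8\rceil$. For shorter prefixes, both terms in (3.1) then lie between 0 and $2m_0+\beta L/4\le\beta L$. So $p$ is unbalanced with probability at most $L5^{-2k}\le\exp(-\sqrt L)$.

By P2, this bound remains valid after conditioning on all tokens at distance more than $h+1$ from $p$, because $p$ is deep in the new system. Those tokens determine whether the other members of $Q$ are balanced. The lemma follows by induction on $|Q|$. ∎

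### 3.2. The speed of a token.

A *state* of a station divides its tokens into a set of *loose* tokens and a stack of groups. A group $Z$ in the stack has a counter in $\{1,\ldots,|Z|-1\}$. A *configuration* is a placement together with a state for each station.

A *step* has two parts.

1. At each station, the loose tokens, if any, are pushed on the stack as one group with counter 0. If the stack is nonempty, the counter of its top group $Z$ is increased by one, say to $c$. The $c$th member of $Z$, in a fixed order, is *served*. If $c=|Z|$, the group is popped and its members *depart*.
2. Each departing token $q$ moves $1-\xi_{q,t}$ positions forward on its route and becomes loose. Here $t$ is the index of the step.

The variables $\xi_{q,t}$ are defined for all $q$ and $t$ and are independent. Each is 0 with probability $1-\nu$, and is otherwise uniform in $\{1,\ldots,b\}$. A station serves at most one token per step, and a token is served exactly once in each complete visit.

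LEMMA 3.2. *A station with $n$ given tokens has $n!$ states. For fixed values of the $\xi_{q,t}$, a step is a bijection on configurations.*

*Proof.* The exponential generating function of the states is

$$\frac{\exp(x)}{1-\sum_{k\ge2}(k-1)x^k/k!}=\frac1{1-x}.$$

To invert a step, move the loose tokens back. At each station, push the returned tokens, if any, as a group whose counter equals its size. Decrease the top counter if there is one, and make that group loose if the counter reaches 0. ∎

Suppose the tokens are properly colored with $dL$ colors. An *epoch* is the following experiment.

- Draw a placement from $\pi$, and independently draw a uniform *label* $u_q\in[0,1)$ for each token.
- In $dL$ stages, one per color, reposition each token $q$ at the $u_q$-quantile of the distribution in P1, with positions taken in their order on the route.
- Give each station a uniform state, using an independent uniform *seed* in $[0,1)$. Call the resulting configuration $Y_0$.
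- Run $\theta$ steps, where step $t$ takes $Y_t$ to $Y_{t+1}$.

Tokens of one color have disjoint routes, so each stage preserves $\pi$. By Lemma 3.2, every $Y_t$ is uniform and has a placement distributed as $\pi$.

A regular token $p$ is *on time* if its position in $Y_0$ is within $3\gamma\theta$ of $u_pL$, and its net advance in the $\theta$ steps is at least $(1-\rho-5\gamma)\theta$.

Let $R_e(Y)$ count the loose tokens of $Y$ that have $e$ on their route and are at $e$ or at one of the $b-1$ preceding positions. Let $D_p$ count the departures of other tokens from the station currently occupied by $p$, over all $\theta$ steps. We define the following *alarms* at $p$.

A1. At the start of a specified stage, or in a specified $Y_t$, the token $p$ is not balanced.

A2. In a specified $Y_t$, all tokens within distance 1 of $p$ are balanced, but $R_e>(\rho+\gamma)b$ for some $e$ on the route of $p$.

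A3. $R_e(Y_t)\le(\rho+\gamma)b$ for all $t$ and all $e$ on the route of $p$, but $D_p>(\rho+2\gamma)\theta$.

A4. More than $2\nu\theta$ of the $\xi_{p,t}$ are nonzero.

Different stages and times give different *types* of alarm. There are $\theta^{O(1)}$ types.

LEMMA 3.3. (a) *A deep token $p$ is on time if no token within distance $1$ of $p$ has an alarm.*

(b) *For each type and each scattered set $Q$, the probability that all tokens of $Q$ have that alarm is at most $\exp(-\theta^{1/5}|Q|)$.*

*Proof.* (a) When $p$ is repositioned, the prefix sums of its weights are within $\gamma\theta+1$ of $i/(1-\rho)$. Its new position is therefore within $2(\gamma\theta+1)+1\le3\gamma\theta$ of $u_pL$.

In every step, the station of $p$ serves a token in the group of $p$ or in a group above it. Either that token departs no later than $p$, or both are still there in $Y_\theta$. Each visit contains at most one service, so

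$$\theta\le(\text{departures of }p)+D_p+(\text{tokens at the last station of }p).$$

The last term is at most $2\gamma\theta+1$ by (3.1). The absence of A1–A3 gives $D_p\le(\rho+2\gamma)\theta$. By the absence of A4, the jumps of $p$ cost at most $2\nu\theta b=2\theta^{3/4}$ positions. This proves (a).

(b) For A1 use Lemma 3.1, and for A4 use independence and the Chernoff bound.

*Alarm A2.* Fix a station $e_p$ on the route of each $p\in Q$, and let $k=\lceil\gamma b/4\rceil$. Let $\mathcal G$ be the event that all tokens within distance 1 of $Q$ are balanced. For each $p$, specify an ordered list of $k$ distinct tokens whose routes contain $e_p$, and for each of them one of the $b$ positions counted by $R_{e_p}$. There are at most $(db)^{k|Q|}$ specifications.

Consider the configurations in $\mathcal G$ in which the specified tokens are loose at the specified positions. Deleting these tokens is an injective map. Tokens in different lists are not adjacent. So after the deletion, the route of each deleted token satisfies

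$$\sum_e(1+n_e)\ge L+d-\gamma\theta-k\ge L+d-2\gamma\theta.$$

Adding a token at $e$ multiplies the number of configurations of a placement by $1+n_e$. Reinserting the deleted tokens in all possible ways shows that the configurations under consideration have probability at most $(L+d-2\gamma\theta)^{-k|Q|}$. Therefore

$$\mathbf E\Big[1_{\mathcal G}\prod_{p\in Q}\prod_{i=0}^{k-1}(R_{e_p}-i)\Big]\le\Big(\frac{db}{L+d-2\gamma\theta}\Big)^{k|Q|}\le\big((\rho+\gamma/4)b\big)^{k|Q|}.$$

If all $R_{e_p}$ exceed $(\rho+\gamma)b$, every factor on the left is at least $(\rho+3\gamma/4)b$. Markov's inequality and a union bound over the stations $e_p$ give the bound $(L\exp(-\gamma k/2))^{|Q|}$, which suffices.

*Alarm A3.* Let $D_Q=\sum_{p\in Q}D_p$. Let $J$ count those of these $D_Q$ departures whose variable $\xi_{q,t}$ is nonzero. Put $z=1+\gamma/2$. The departures in step $t$ are determined by $Y_t$, before the $\xi_{q,t}$ are revealed. Successive conditioning gives

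$$\mathbf E\big[z^{-J}\exp\big((1-1/z)\nu D_Q\big)\big]\le1. \tag{3.3}$$

We now count $J$ backward in time. By Lemma 3.2, $Y_\theta$ is uniform for every fixed value of $\xi$, so it is independent of $\xi$. Reveal $Y_\theta$, and then the variables of steps $\theta-1,\theta-2,\ldots$ in turn. When we reach step $t$, we know $Y_{t+1}$. First reveal $\xi_{p,t}$ for $p\in Q$. This determines the station $e(p,t)$ of $p$ in $Y_t$.

The routes of $Q$ are disjoint, and no other route meets two of them. A token $q\notin Q$ can contribute to $J$ at step $t$ only if it is counted by $R_{e(p,t)}(Y_{t+1})$ for some $p\in Q$. It then contributes for exactly one nonzero value of $\xi_{q,t}$, which has probability $\nu/b$. With $R=\sum_{p\in Q}\sum_tR_{e(p,t)}(Y_{t+1})$, successive conditioning gives

$$\mathbf E\big[z^{J}\exp\big(-(z-1)\nu R/b\big)\big]\le1. \tag{3.4}$$

The Cauchy–Schwarz inequality eliminates $J$ from (3.3) and (3.4):

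$$\mathbf E\exp\Big(\frac\nu2\,(1-1/z)\,(D_Q-zR/b)\Big)\le1.$$

If all tokens of $Q$ have alarm A3, then $D_Q-zR/b\ge\gamma\theta|Q|/2$. Since $1-1/z\ge\gamma/3$, this has probability at most $\exp(-\gamma^2\sqrt\theta\,|Q|/12)$. ∎

### 3.3. From tokens to packets.

Let $P=\theta^c$, where $c$ is a sufficiently large integer depending only on $\varepsilon$. Let $\delta=\exp(-\theta^{1/6})$.

LEMMA 3.4. *Consider a timetable with integer times, length $F'\le P^{40}$, and density $d/L$ at scale $L$. Let $\Gamma$ be a graph on the packets in which packets that share an edge are adjacent. There is a random schedule of at most $(1+d/L+5\varepsilon)(F'+\theta^2)$ steps in which each packet either traverses its whole path, or* fails *and does not move. The schedule is a function of finite-valued random variables, each owned by a packet, with the following properties.*

(i) *Whether $p$ fails is determined by the variables owned within distance $P$ of $p$ in $\Gamma$.*

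(ii) *Let $\phi(A)$ be the number of failures in a set $A$ of packets. Given any values of the variables owned at distance more than $P$ from $A$,*

$$\mathbf E\exp(\phi(A)/P)\le\exp(\delta|A|). \tag{3.5}$$

(iii) *Each packet owns a bounded number of variables, and every assignment has probability at least $\exp(-O(K))$. Any bounded set of variables can be resampled efficiently, conditionally on the others.*

*Proof.* Cut the timetable into *frames* of length $\theta^2$. They are scheduled one after another, with independent randomness. We simulate each frame as if all packets had completed the earlier frames. A packet fails if it does not complete some frame, and we then cancel all its moves.

*Construction.* Number the times of a frame $1,\ldots,\theta^2$. Give each packet a *task* for every integer $x$. If the packet has a hop at time $x$ of this frame, the task is that hop and its station is the edge. Otherwise the task is to do nothing, and it has a private station. Tasks are performed in order, and those with $x\le0$ are initially complete. Put

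$$\sigma=\lfloor(1-\rho-\varepsilon)\theta\rfloor,\qquad s=\varepsilon\theta/2,\qquad x_j=-2L+j\sigma.$$

The frame has epochs $j=0,\ldots,j_*-1$, where $j_*=\lceil(\theta^2+2L)/\sigma\rceil$. They take $j_*\theta\le(1+d/L+5\varepsilon)\theta^2$ steps.

In epoch $j$, each packet gets a token whose route consists of the stations of tasks $x_j+1,\ldots,x_j+L$. Every station lies on at most $d$ routes. Take $L$ disjoint copies of this system. For each station lying on $d'$ routes, where $0<d'<d$, add $d-d'$ tokens whose route consists of its $L$ copies. All tokens are now regular, and they can be properly colored with $dL$ colors. The token of a packet in the first copy is its *guide*.

Each packet draws one uniform $y_0\in[0,L)$ for the frame. Its guide in epoch $j$ has label $y_j/L$, where $y_j=(y_0+js)\bmod L$. All other randomness is independent between epochs. Each epoch, taken alone, thus has exactly the law of section 3.2.

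Whenever a guide is served at the station of its packet's next task, the packet performs that task. No edge is used twice in one step.

*A packet whose guides are all on time completes the frame.* Let $z_j$ be its last completed task before epoch $j$. Call the packet *ready* at $j$ if $z_j\ge x_j+y_j+3\gamma\theta$. It is ready at $j=0$.

A ready packet has completed the task at its guide's starting position. Count the guide's positions without reducing modulo $L$. They increase by at most one per move. So the guide makes complete visits, in order, to all positions strictly between its first and last. Using $\varepsilon=24\gamma$, readiness at $j$ implies

$$z_{j+1}\ge x_j+\min\{L,\ y_j+\sigma+s+3\gamma\theta\}.$$

If the second term attains the minimum, then $y_{j+1}=y_j+s$ and the packet is ready at $j+1$.

Otherwise $z_{j+1}\ge x_j+L$ and $y_j>L-\theta$. The label then wraps around at some $j'\le j+2/\varepsilon$, where $y_{j'}<s$. For $j<i\le\min\{j',j_*\}$ we have $z_i\ge x_i+L-2\theta/\varepsilon\ge x_i+\theta$. So the packet is ready again at $j'$, unless the frame has ended.

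In both cases $z_i\ge x_i$ throughout. In particular, $z_{j_*}\ge x_{j_*}\ge\theta^2$.

*Ownership and locality.* The variables are the initial positions, labels, and jumps of the tokens, and the seeds of the stations. The labels of a packet's guides in a frame count as the single variable $y_0$. A packet owns the variables of all copies of its token. The seeds of the copies of a station, and the variables of the tokens added for it, are owned by some packet using that station. Adjacent tokens then have equal or adjacent owners.

In one stage or step, information travels distance at most 1 in the token graph. The motion and alarms of a token are therefore determined by the variables of the tokens within distance $2dL$ and of their stations. This gives (i).

Let $M=(dL)!$. The schedule depends on a label or seed $u$ only through $\lfloor Mu\rfloor$, and $s/L$ is a multiple of $1/M$. So we may take all variables to be finite-valued. Their joint law is proportional to a product of $O(K)$ factors, each bounded above and below and involving boundedly many variables. This gives (iii).

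*Proof of* (ii). Fix the distant variables and one epoch, and apply P2 to the tokens whose initial positions have been fixed. The new system agrees with the old one within distance $P-2$ of the guides of $A$, and no label, seed, or jump in that region has been fixed. Call the tokens within distance 1 of these guides *candidates*. There are at most $dL|A|$ of them. They are deep in the new system, and their alarms have the same joint law as in an epoch of that system. So Lemma 3.3(b) holds for candidates under our conditioning.

Suppose $\phi'$ packets of $A$ do not complete a given frame. By Lemma 3.3(a), each of them has, in some epoch, an alarm within distance 1 of its guide. There are $\theta^{O(1)}$ pairs consisting of an epoch and a type, and a ball of radius $h+3$ contains $\theta^{O(1)}$ tokens. Choose the most frequent pair and select tokens greedily. If $c$ is large enough, this gives a scattered set of at least $\phi'/P$ candidates with the same alarm in the same epoch.

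Let $m$ be the largest size of such a set. Summing over the pairs and the sets,

$$\mathbf E\exp(m)\le1+P\sum_{k\ge1}\binom{dL|A|}{k}\exp\big(k-k\theta^{1/5}\big)\le\exp\big(P^2|A|\exp(-\theta^{1/5})\big).$$

Here we used $1+P(\exp(y)-1)\le\exp(Py)$ for $y\ge0$. The frames remain independent under the conditioning, and there are at most $P^{40}$ of them. Multiplying their bounds proves (3.5). ∎

### 3.4. Delivering every packet.

*Proof of Theorem 2.3.* Set

$$w=P^{11},\qquad F=w^3,\qquad r=P^3,\qquad B=rF,\qquad d=\min\{\lceil(\lambda+2\varepsilon)L\rceil,(1-\varepsilon)L\}.$$

Let $\Gamma$ join the packets that share an edge in the given timetable. Its degree is at most $2B^2$, so a ball of radius $O(P)$ has $\exp(O(P\log\theta))$ packets.

*Segment $i$* of a packet consists of its hops in $[iF,(i+1)F)$, shifted to $[0,F)$. It is empty for $i\ge r$. We run rounds $t=0,\ldots,r+P^2-1$. The *lag* of a packet is the number of rounds in which it has failed so far. In round $t$, a packet of lag $\ell$ attempts segment $t-\ell$. If no lag ever exceeds $P^2$, all packets finish.

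In each round we consider the following *test sets*:

- for each ball of radius $2P$ in $\Gamma$ and each $\ell<P^2$, the packets of lag $\ell$ in that ball;
- for each edge $f$ and integer $x$, the at most $4w$ packets that have a hop on $f$ in $[xw,(x+2)w)$ in the given timetable.

We enforce two conditions in every round.

C1. Every test set $A$ has $\phi(A)\le|A|/P^6+P^5$.

C2. No packet of lag $P^2$ fails.

Assume that these held in all earlier rounds, of which there are fewer than $2r$.

*The attempted segments have low density.* A test set of the second kind contains at most $2r\cdot5P^5=10P^8$ packets of positive lag. Fix an edge and an interval of length $w$ in the timetable of attempted segments. Packets of lag 0 contribute at most $(\lambda+\varepsilon)w$ hops to it. Each of the $P^2$ positive lags contributes at most $10P^8$. So this timetable has density $\lambda+2\varepsilon$ at scale $w$.

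Multiply its times by $1+4\varepsilon$. Its density at scale $(1+4\varepsilon)w$ is then $(\lambda+2\varepsilon)/(1+4\varepsilon)\le d/L$. Apply Lemma 2.6 to reach scale $L$, and round the times down. The result is a timetable with integer times, length $(1+6\varepsilon)F$, and density $d/L$ at scale $L$. Lemma 3.4 gives a random schedule for it with $(1+\lambda+O(\varepsilon))F$ steps.

*Packets of maximum lag are sparse.* Fix a ball of radius $2P$, and let $N_\ell$ count its packets of lag at least $\ell$. Condition C1 gives

$$N_{\ell+1}\le2r\,(N_\ell/P^6+P^5)\le N_\ell/2+2P^8\qquad(\ell<P^2).$$

Since $N_0\le2^{P^2}$, the ball has at most $5P^8$ packets of lag $P^2$.

*Enforcing the conditions.* Take one bad event for each nonempty test set $A$, and one for each singleton $A$ whose packet has lag $P^2$. In each case, the variables of the event are those owned within distance $P$ of $A$. By (3.5), given any values of the other variables, a violation of C1 has probability at most

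$$\exp\big(-|A|/(2P^7)-P^4\big),$$

and a violation of C2 has probability at most $2P\delta$.

Assign $\psi=2^{-P^2}$ to events of the first kind, and $\psi=P^{-16}$ to events of the second kind. Two events share variables only if their sets are within distance $2P$. Every set has diameter at most $4P$. So the event for $A$ shares variables with at most $\exp(O(P\log\theta))\le2^{P^2}$ events of the first kind. By the sparsity just proved, it shares variables with at most $5P^8|A|$ events of the second kind. The sum in (2.2) is thus at most $1+5|A|/P^8$. For large $\theta$,

$$\exp\Big(-\frac{|A|}{2P^7}-P^4+1+\frac{5|A|}{P^8}\Big)\le\frac{2^{-P^2}}2\qquad\text{and}\qquad2P\delta\exp(2)\le\frac{P^{-16}}2.$$

Theorem 2.5 and Lemma 3.4(iii) now give an outcome satisfying C1 and C2 in expected polynomial time.

By induction, both conditions hold in every round. The total number of steps is

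$$(r+P^2)(1+\lambda+O(\varepsilon))F=(1+\lambda+O(\varepsilon))B.$$

Finally, $w$ can be made arbitrarily large by increasing $\theta$. ∎

## 4. Conclusion.

Up to an additive constant depending on $\varepsilon$, the routing time on an arbitrary network can be approximated within $2+\varepsilon$, and within $\sqrt6+\varepsilon$ with constant-sized queues. Both bounds hold relative to $T^*$. In particular, $OPT\le(2+o(1))T^*$ as $T^*\to\infty$, uniformly over all networks.

We do not know whether either ratio is optimal, or whether the ratio $2+\varepsilon$ can be attained with constant-sized queues. It would also be useful to obtain comparable ratios with a moderate additive term, or with none.

## REFERENCES

[1] D. Achlioptas, F. Iliopoulos, and V. Kolmogorov, *A local lemma for focused stochastic algorithms*, SIAM J. Comput., 48 (2019). Theorem numbering as in arXiv:1809.01537.

[2] S. Chatterjee, *Stein's method for concentration inequalities*, Probab. Theory Related Fields, 138 (2007), pp. 305–321.

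[3] H. Daduna and R. Schassberger, *Networks of queues in discrete time*, Z. Oper. Res., 27 (1983), pp. 159–175.

[4] A. El Gamal, J. Mammen, B. Prabhakar, and D. Shah, *Optimal throughput–delay scaling in wireless networks, Part II: Constant-size packets*, IEEE Trans. Inform. Theory, 52 (2006), pp. 5111–5116.

[5] L. Fleischer and M. Skutella, *Quickest flows over time*, SIAM J. Comput., 36 (2007), pp. 1600–1630.

[6] L. R. Ford and D. R. Fulkerson, *Constructing maximal dynamic flows from static flows*, Oper. Res., 6 (1958), pp. 419–433.

[7] M. Groß and M. Skutella, *A tight bound on the speed-up through storage for quickest multi-commodity flows*, arXiv:1406.4799, 2014.

[8] D. G. Harris and A. Srinivasan, *The Moser–Tardos framework with partial resampling*, J. ACM, 66 (2019); arXiv:1406.5943.

[9] H. Jahanjou, E. Kantor, and R. Rajaraman, *Asymptotically optimal approximation algorithms for coflow scheduling*, arXiv:1606.06183, 2016.

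[10] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, *Global wire routing in two-dimensional arrays*, Algorithmica, 2 (1987), pp. 113–129.

[11] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, Chichester, 1979.

[12] F. T. Leighton, C.-J. Lu, S. B. Rao, and A. Srinivasan, *New algorithmic aspects of the local lemma with applications to routing and partitioning*, SIAM J. Comput., 31 (2001), pp. 626–641.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao, *Packet routing and job-shop scheduling in O(congestion + dilation) steps*, Combinatorica, 14 (1994), pp. 167–186.

[14] F. T. Leighton, B. M. Maggs, and A. W. Richa, *Fast algorithms for finding O(congestion + dilation) packet routing schedules*, Combinatorica, 19 (1999), pp. 375–401.

[15] T. J. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque, 157–158 (1988), pp. 249–271.

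[16] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász local lemma*, J. ACM, 57 (2010).

[17] B. Peis, M. Skutella, and A. Wiese, *Packet routing: Complexity and algorithms*, in Proceedings of WAOA, 2009, pp. 217–228.

[18] B. Peis and A. Wiese, *Universal packet routing with arbitrary bandwidths and transit times*, in Proceedings of IPCO, 2011, pp. 362–375.

[19] T. Rothvoß, *A simpler proof for O(congestion + dilation) packet routing*, in Proceedings of IPCO, 2013; arXiv:1206.3718.

[20] C. Scheideler, *Universal Routing Strategies for Interconnection Networks*, Lecture Notes in Comput. Sci. 1390, Springer, 1998.

[21] A. Srinivasan and C.-P. Teo, *A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria*, SIAM J. Comput., 30 (2001), pp. 2051–2068.
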